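# Invariant density estimation for Itô processes with jumps without the Markov property: minimax rates over anisotropic classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, at a point, the invariant density of a stationary Itô process with jumps in dimension $d\ge2$ from a continuous record. The density lies in a known anisotropic Hölder class. The process is exponentially $\rho$-mixing, with bounded coefficients, an elliptic Brownian part and jump activity below $2$. It need not be Markov. When the constant defining the class is large enough, we find the minimax rate, including logarithms. Its exponent depends on the condition number of the diffusion matrix. For $d\geq3$, the harmonic-mean rate known for jump diffusions remains valid for every smoothness if and only if the bound on the condition number is smaller than $d-1$. A hidden variable with three states suffices for the lower bound. The dependence on the condition number disappears for Markov equations with arbitrary Lipschitz coefficients and density bounded below at the point. It also disappears when the diffusion matrix is a continuous Itô process with bounded coefficients.

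## 1 Introduction

We consider a stationary process in $\mathbb R^d$, $d\ge2$, of the form

$$X_t=X_0+\int_0^tb_s\,ds+\int_0^ta_s\,dW_s+\int_0^t\!\int_{\mathbb R^d\setminus\{0\}}\gamma_sz\,\tilde\nu(ds,dz).\tag{1}$$

Here $W$ is a Brownian motion and $\tilde\nu$ a compensated Poisson random measure with Lévy measure $F$. From $(X_t)_{0\le t\le T}$ we estimate $\mu(x_0)$, where $\mu$ is the density of $X_0$ and has directional smoothness $\beta_1\le\dots\le\beta_d$.

When the coefficients are functions of the current position, the rates are faster than for independent data. This was found by Dalalyan and Reiß [10] for reversible diffusions, and extended by Strauch [18] to anisotropic classes. Amorino and Gloter [2] allow jumps, a non-gradient drift and a non-constant diffusion matrix. For $d\ge3$ they bound the mean squared error by a constant times

$$T^{-\frac{2\bar\beta}{2\bar\beta+d-2}},\qquad \frac1{\bar\beta}=\frac1d\sum_{k=1}^d\frac1{\beta_k}.\tag{2}$$

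Amorino [1] then showed that $\beta_1$ and $\beta_2$ can be removed from the exponent. For continuous diffusions the minimax rate was determined in [3]. It is

$$(\ell_T/T)^{2/(2+\sum_{k\ge3}1/\beta_k)},\tag{3}$$

with $\ell_T=\log T$ if $d=2$ or $\beta_2<\beta_3$, and $\ell_T=1$ otherwise. Low dimensions with jumps are treated in [4], and general Markov processes under heat kernel bounds in [11]. Outside the Markov setting, there are results for additive fractional noise [5] and under hypotheses on the two-time densities [6].

A stated aim of [2] is to put the hypotheses on the coefficients rather than on the transition semigroup. We ask how far this can go. *Are bounds on the coefficients, together with mixing, enough for the fast rates, or is the Markov property needed too?* The question arises whenever the volatility depends on an unobserved variable.

The answer depends on a lower bound $\theta$ for the ratio of the extreme eigenvalues of $a_ta_t^\top$. Give the coordinates the weights $w_1=1$, $w_2=\theta$, $w_3=\theta,\dots$, truncated so that their sum does not exceed $2$. Under the assumptions of Section 2, the minimax rate is

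$$T^{-2/(2+\sum_k(1-w_k)/\beta_k)},$$

with an explicit logarithmic factor in critical cases. For $\theta=1$ this is (3). For $d=2$ and $\theta<1$ it is $T^{-2\beta_2/(2\beta_2+1-\theta)}$, so the nearly parametric rate $\log T/T$ is lost. In the isotropic case with $\theta<1/(d-1)$, the quantity $d-2$ in (2) becomes $(d-1)(1-\theta)$.

The proof has two parts. We first find, up to constants, the largest expected time that (1) can spend in a box with arbitrary side lengths. We then turn a nearly optimal control into two stationary models that no test can reliably separate.

The first part belongs to the family of Krylov's estimates [15]. Sharp $L^p$ exponents in the related elliptic estimates were recently obtained by Chen, Trudinger and Wang [8]. Such bounds see only the volume of a box, so they cannot give the unequal weights $w_k$. Sharp one-dimensional bounds are in [14]. Our radial test functions and radial controls are classical and go back to Pucci [17]. They also underlie the trace condition for transience of Peres, Popov and Sousi [16]; see [9] for related control problems. Here they are nested across dimensions and scales.

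Section 2 gives the model. Sections 3 and 4 state the upper and lower bounds, and Sections 5 and 6 prove them.

## 2 Model assumptions

Fix $0<\lambda<\Lambda$, $\theta\in[\lambda/\Lambda,1]$, $\alpha\in[1,2)$ and $M\ge1$. Let $\mathcal A$ be the set of symmetric matrices $A$ with

$$\lambda I\le A\le\Lambda I,\qquad\lambda_{\min}(A)\ge\theta\,\lambda_{\max}(A).$$

The second condition defines a convex cone. In (1), the coefficients are predictable for a filtration $(\mathcal F_t)$ that may be larger than that of $X$. The noises are taken relative to $(\mathcal F_t)$, and $W$ may have any finite dimension.

**A1.** $|b_t|\le M$ and $A_t:=a_ta_t^\top\in\mathcal A$.

**A2 (Jumps).** $\int|\gamma_tz|^\alpha F(dz)\le M$.

**A3 (Mixing).** $X$ is strictly stationary. If $\xi$ is measurable for $(X_u)_{u\le s}$ and $\xi'$ for $(X_u)_{u\ge s+t}$, then

$$|\mathrm{Cov}(\xi,\xi')|\le Me^{-t/M}\|\xi\|_2\|\xi'\|_2 .$$

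The jump conditions of [2] imply A2 for some $\alpha$ and $M$. The spectral gap hypothesis of [10] implies A3. Remark 1 covers the mixing property proved in [2].

**Definition 1.** Let $0<\beta_1\le\dots\le\beta_d$ and $\mathcal L_i>0$, and let $n_i$ be the largest integer strictly below $\beta_i$. The class $\mathcal H_d(\beta,\mathcal L)$ consists of the functions $g$ such that, for every $i$, every $0\le j\le n_i$ and every real $t$,

$$\|\partial_i^jg\|_\infty\le\mathcal L_i,\qquad\|\partial_i^{n_i}g(\cdot+te_i)-\partial_i^{n_i}g\|_\infty\le\mathcal L_i|t|^{\beta_i-n_i}.$$

We write $\Sigma$ for the set of laws of processes satisfying A1–A3 with $\mu\in\mathcal H_d(\beta,\mathcal L)$.

Put $\delta_0=0$ and, for $1\le k\le d$,

$$\delta_k=1+(k-1)\theta,\qquad w_k=(\delta_k\wedge2)-(\delta_{k-1}\wedge2).$$

Let $k_*=\max\{k\le d:\delta_k\le2\}$ and $\beta_{d+1}=\infty$. Set $\ell_T=\log T$ if $\delta_{k_*}=2$ and $\beta_{k_*}<\beta_{k_*+1}$, and $\ell_T=1$ otherwise. Define

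$$S(\theta)=\sum_{k=1}^d\frac{1-w_k}{\beta_k},\qquad\varepsilon_T(\theta)=\Big(\frac{\ell_T}{T}\Big)^{\frac1{2+S(\theta)}}.\tag{4}$$

Positive constants $c,C$ depend only on the fixed parameters and the kernel. They never depend on $T$, the bandwidth or the process.

## 3 Estimator and upper bounds

Let $K$ be bounded and supported in $[-1,1]$, with $\int K=1$ and $\int x^jK(x)dx=0$ for $1\le j\le\beta_d$. For $0<h_1\le\dots\le h_d\le1$, put $h_{d+1}=1$, $\Pi_h=h_1\cdots h_d$ and $Q(h)=\prod_{i\le d}[-h_i,h_i]$. We use the estimator

$$\hat\mu_{h,T}(x)=\frac1{T\Pi_h}\int_0^T\prod_{i=1}^dK\Big(\frac{x_i-X_t^i}{h_i}\Big)dt .$$

Its variance is governed by

$$U(h)=\sup\mathbb E\int_0^1\mathbf 1\{X_t\in Q(h)\}\,dt,$$

where the supremum is over all processes (1), stationary or not, that satisfy A1–A2.

For $k\le k_*$ and $v\ge1$, let $G_k(v)=v^{2-\delta_k}$ if $\delta_k<2$, and $G_k(v)=1+\log v$ if $\delta_k=2$. Define

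$$\tau(h)=h_1^2\prod_{k=1}^{k_*}G_k\Big(\frac{h_{k+1}}{h_k}\Big)=\Big(1+\mathbf 1_{\{\delta_{k_*}=2\}}\log\frac{h_{k_*+1}}{h_{k_*}}\Big)\prod_{k=1}^dh_k^{w_k}.\tag{5}$$

Since $w_k\le1$, we have $\tau(h)\ge\Pi_h$.

**Proposition 1.** $U(h)\le C\tau(h)$.

**Proposition 2.** For every law in $\Sigma$ and $T\ge1$,

$$\mathbb E|\hat\mu_{h,T}(x_0)-\mu(x_0)|^2\le C\sum_{i=1}^dh_i^{2\beta_i}+C\frac{\tau(h)}{T\Pi_h}.$$

**Theorem 1.** With $h_i=\varepsilon_T(\theta)^{1/\beta_i}$ and $T$ large,

$$\sup_\Sigma\mathbb E|\hat\mu_{h,T}(x_0)-\mu(x_0)|^2\le C\varepsilon_T(\theta)^2 .$$

The next result gives two subclasses on which the rate (3), that is $\varepsilon_T(1)^2$, holds whatever $\theta$ is.

**Theorem 2.** Fix $\mu_*>0$ and take $h_i=\varepsilon_T(1)^{1/\beta_i}$. For $T$ large, the mean squared error of $\hat\mu_{h,T}(x_0)$ is at most $C\varepsilon_T(1)^2$, uniformly over the elements of $\Sigma$ that satisfy one of the following conditions.

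1. The coefficients are $b(X_{t-}),a(X_{t-}),\gamma(X_{t-})$ for globally Lipschitz functions, $\int|z|^2F(dz)<\infty$, and $\mu(x_0)\ge\mu_*$. No bound is imposed on the Lipschitz constants.
2. $dA_t=b'_tdt+a'_tdW_t$ with $|b_t'|,|a'_t|\le M$.

## 4 Lower bounds

Proposition 1 is sharp, in the following stronger form.

**Proposition 3.** There are $c,R_0>0$, depending only on $d,\lambda,\Lambda,\theta$, with the following property. For every $h$ as above, there exist a process $Z$ of the form (1), with $Z_0=0$, $b=\gamma=0$ and $A_t\in\mathcal A$, and a stopping time $\zeta\le R_0$, such that $|Z_t|\le R_0$ on $[0,\zeta]$ and

$$\mathbb E\int_0^\zeta\mathbf 1\{A_t=\lambda I,\ Z_t\in2Q(h)\}\,dt\ge c\,\tau(h).$$

**Theorem 3.** There is $M_0=M_0(d,\lambda,\Lambda,\theta,\beta,\mathcal L)$ such that, for $M\ge M_0$ and $T$ large,

$$\inf_{\tilde\mu_T}\sup_\Sigma\mathbb E|\tilde\mu_T-\mu(x_0)|^2\ge c\,\varepsilon_T(\theta)^2 .$$

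The bound already holds over continuous processes $X$ with one fixed, known, smooth drift $b(X_t)$, for which $(X,Y)$ is Markov for some three-state process $Y$. It remains true if $Y$ is observed.

Thus $\varepsilon_T(\theta)^2$ is the minimax rate. The densities used in the proof are bounded below at $x_0$, so the contrast with Theorem 2 does not come from the condition $\mu(x_0)\ge\mu_*$.

**Corollary 1.** Let $M\ge M_0$.

1. For $d\ge3$, the rate (2) is attainable on $\Sigma$ for every $\beta$ if and only if $1/\theta<d-1$.
2. If $d=2$ or $\beta_2<\beta_3$, then for every $\theta<1$ the minimax rate is polynomially slower than (3).

**Remark 1.** Replace the covariance bound in A3 by the bound $Me^{-t/M}$ on the strong mixing coefficients. Every stationary model of [2] satisfies this for some $M$. The minimax risk then lies between $c\,\varepsilon_T(\theta)^2$ and $C\varepsilon_T(\theta)^2\log T$ for $M\ge M_0$. The lower bound holds because the class has grown, and the upper bound is checked in Section 5.2.

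## 5 Proofs of the upper bounds

The class defining $U$ is stable under translations, time shifts and conditioning on initial events. Covering by translates of $Q(h)$ therefore gives, for $x\in\mathbb R^d$ and integers $n\ge1$,

$$\mathbb E\Big[\int_s^{s+1}\mathbf 1\{X_t\in x+nQ(h)\}dt\,\Big|\,\mathcal F_s\Big]\le n^dU(h).\tag{6}$$

For $f\in C_b^2$, put $[f](x)=\sup_{z\ne0}|z|^{-\alpha}|f(x+z)-f(x)-z\cdot\nabla f(x)|$. Itô's formula and A1–A2 give

$$\mathbb E\int_0^1\Big(\tfrac12\mathrm{tr}(A_t\nabla^2f)-M|\nabla f|-M[f]\Big)(X_t)\,dt\le2\|f\|_\infty .\tag{7}$$

Indeed, the local martingale in Itô's formula is bounded on $[0,1]$, because all the other terms are.

**Lemma 1.** Let $0<r_0\le R$. Suppose that $V\ge0$ satisfies, for all $r\in[r_0,R]$, both $V(r)\le C_1(R/r)^2$ and

$$V(r)\le C_1+C_1\sum_{j\ge0:\,2^{-j}R\ge r}(1+j)2^{-j(2-\alpha)}V(2^{-j}R).\tag{8}$$

Then $\sup V$ is bounded by a constant depending only on $C_1$ and $\alpha$.

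*Proof.* Choose $j_0$ with $C_1\sum_{j>j_0}(1+j)2^{-j(2-\alpha)}\le\frac12$. The first hypothesis bounds the terms with $j\le j_0$ and shows that $\sup V<\infty$. Hence $\sup V\le C+\frac12\sup V$. ∎

### 5.1 Proof of Proposition 1

For $\rho\in[h_1,1]$, let $h\vee\rho$ have entries $\max(h_i,\rho)$, and set

$$g(\rho)=\frac{\tau(h\vee\rho)}{\rho^2},\qquad V(\rho)=\frac{U(h\vee\rho)}{\tau(h\vee\rho)}.$$

By (5), $g$ is nonincreasing and equals $1$ on $[h_{k_*+1},1]$. We bound $V$ on this interval, and then on $[h_k,h_{k+1}]$ for $k=k_*,\dots,1$. The bound at $\rho=h_1$ is the proposition.

**Step 1: a radial function.** Fix $k\le d$ and $r\in(0,1]$. Write $\delta=\delta_k$, $y=(x_1,\dots,x_k)$ and $s=s(x)=(|y|^2+r^2)^{1/2}$. Let $\psi(x)=\Psi(s)$, where $\Psi'(s)=r^\delta s^{1-\delta}$. Then

$$\nabla_y\psi=r^\delta s^{-\delta}y,\qquad\nabla_y^2\psi=r^\delta s^{-\delta}\big(I_k-\delta\,yy^\top/s^2\big).$$

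Let $A\in\mathcal A$, and let $\ell$ be the largest eigenvalue of its upper left $k\times k$ block. The other eigenvalues of this block are at least $\theta\ell$, so its trace is at least $\delta\ell$. Therefore

$$\mathrm{tr}(A\nabla^2\psi)\ge r^\delta s^{-\delta}\delta\ell\,(1-|y|^2/s^2)\ge\lambda(r/s)^{\delta+2}.\tag{9}$$

This is nonnegative everywhere, and at least $c$ where $\max_{i\le k}|x_i|\le r$.

**Step 2: the largest scales.** If $k_*=d$, the first interval is $\{1\}$ and $V(1)\le1$. Otherwise take $k=k_*+1$, so that $\delta>2$, and $\Psi(s)=-r^\delta s^{2-\delta}/(\delta-2)$. Then

$$|\psi|\le Cr^2,\qquad|\nabla\psi|\le r^2/s,\qquad|\nabla^2\psi|\le Cr^2/s^2 .$$

The function $s$ is $1$-Lipschitz. Using the third bound for $|z|\le s/2$ and the first two for $|z|>s/2$, we get $[\psi]\le Cr^2s^{-\alpha}$. So the drift and jump terms in (7) are at most $Cr^2(s\wedge1)^{-\alpha}$.

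Let $r^2\tilde V(r)$ be the supremum of the expected time spent during $[0,1]$ in $\{\max_{i\le k}|x_i|\le r\}$. Apply (7) and (9), and split $\{s\le1\}$ into the sets $\{2^{-j-1}<s\le2^{-j}\}$. This gives (8) for $\tilde V$ with $R=1$. Also $\tilde V(r)\le r^{-2}$. By Lemma 1, $V\le\tilde V\le C$ on $[h_{k_*+1},1]$.

**Step 3: induction.** Let $k\le k_*$, $R=h_{k+1}$ and $G=G_k$. Suppose that $V\le C$ on $[R,1]$, and fix $r\in[h_k,R]$. Now $1\le\delta\le2$, and

$$g(\rho)=G(R/\rho)\,g(R)\qquad(h_k\le\rho\le R).\tag{10}$$

Let $\chi_0\ge0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Take

$$\Psi(s)=r^\delta\int_R^sv^{1-\delta}dv,\qquad\chi(x)=\prod_{i=1}^d\chi_0\Big(\frac{x_i}{h_i\vee R}\Big),\qquad f=\psi\chi .$$

On $D=4Q(h\vee R)$ we have $r\le s\le CR$. Hence $|\psi|\le Cr^2G(R/r)$ and $|\psi|\le CRr^\delta s^{1-\delta}$ there. It follows that $\|f\|_\infty\le Cr^2G(R/r)$ and that, everywhere,

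$$|\nabla f|\le Cr^\delta s^{1-\delta},\qquad|\nabla^2f-\chi\nabla^2\psi|\le C\frac{r^\delta s^{1-\delta}}R,\qquad|\nabla^2f|\le Cr^\delta s^{-\delta}.\tag{11}$$

We claim that

$$[f]\le Cr^2G(s/r)s^{-\alpha}.\tag{12}$$

Note that $r^\delta s^{2-\delta}\le r^2G(s/r)$. For $|z|\le s/2$, the claim follows from the last bound in (11).

For $|z|>s/2$, first move the last $d-k$ coordinates, which leaves $s$ unchanged. This increment of $f$ and the term $|z\cdot\nabla f(x)|$ are both at most $Cr^\delta s^{1-\delta}|z|$. Then move $y$ along a segment. On its line, $s\ge|t|\vee r$, where $t$ is the signed distance from the point nearest the origin. The second increment is therefore at most

$$Cr^\delta\int_0^{2|z|}(t\vee r)^{1-\delta}dt\le Cr^2G(2|z|/r)\le Cr^2G(s/r)\,|z|/s,$$

since $G(v)/v$ is nonincreasing. As $\alpha\ge1$, (12) follows.

By (9), (11) and (12), the integrand in (7) is bounded below on $D$ by

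$$c\,\mathbf 1_{Q(h\vee r)}-Cr^2G(s/r)\,s^{-2}(s/R)^{2-\alpha}.$$

Outside $D$ it equals $-M[f]$. We bound the expected integral of the negative terms on three regions.

*Outside $D$.* If $\rho\ge R$ and $x\notin4Q(h\vee\rho)$, then $x$ is at distance at least $2\rho$ from the support of $f$. Thus $[f](x)\le\|f\|_\infty\rho^{-\alpha}$. Let $\rho$ run over the distinct values of $2^jR\wedge1$, $j\ge0$. By (6) and the induction hypothesis, the contribution is at most

$$C\|f\|_\infty\Big(1+\sum_\rho\rho^{2-\alpha}g(\rho)\Big)\le Cr^2G(R/r)g(R)=Cr^2g(r).$$

*On $D\cap\{s>R\}$.* The contribution is at most $Cr^2G(R/r)R^{-2}U(h\vee R)\le Cr^2g(r)$.

*On $D\cap\{\rho/2<s\le\rho\}$ with $\rho=2^{-j}R$.* This set is empty unless $\rho\ge r$, and it lies in $4Q(h\vee\rho)$. We have $G(\rho/r)G(R/\rho)\le(1+j)G(R/r)$. By (10), the contribution is at most

$$Cr^2G(\rho/r)2^{-j(2-\alpha)}g(\rho)V(\rho)\le Cr^2g(r)(1+j)2^{-j(2-\alpha)}V(\rho).$$

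Insert these bounds in (7), take the supremum over processes and divide by $r^2g(r)$. We obtain (8). Monotonicity of $U$ and $g$ gives $V(r)\le(R/r)^2V(R)$. Lemma 1 completes the induction. ∎

### 5.2 Proofs of Proposition 2, Theorem 1 and Remark 1

Taylor's formula, applied to one coordinate at a time, bounds the bias by $C\sum_ih_i^{\beta_i}$.

Write $\hat\mu_{h,T}(x_0)=T^{-1}\int_0^Tf(X_t)dt$. Then $\|f\|_1\le C$ and $|f|\le C\Pi_h^{-1}\mathbf 1_{x_0+Q(h)}$. Conditioning at the earlier of the two times and using (6),

$$J:=\mathbb E\Big(\int_0^1|f(X_t)|dt\Big)^2\le2\|\mu\|_\infty\|f\|_1\|f\|_\infty U(h)\le C\tau(h)/\Pi_h .$$

Split $[0,T]$ into unit intervals, the last possibly shorter. By A3, the integrals over two intervals whose indices differ by $n\ge1$ have covariance at most $Me^{-(n-1)/M}J$. Hence

$$\mathrm{Var}\,\hat\mu_{h,T}(x_0)\le CJ/T,\tag{13}$$

which proves Proposition 2.

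For $\varepsilon=\varepsilon_T(\theta)$ and $h_i=\varepsilon^{1/\beta_i}$, formulas (4) and (5) give

$$\tau(h)/\Pi_h\asymp\ell_T\,\varepsilon^{-S(\theta)}=T\varepsilon^2.\tag{14}$$

Theorem 1 follows.

Under strong mixing, the same covariance is at most $\min(J,4Me^{-(n-1)/M}\|f\|_\infty^2)$. As $\|f\|_\infty$ grows polynomially in $T$, the sum over $n$ is at most $C(J\log T+1)$. This proves Remark 1. ∎

### 5.3 Proof of Theorem 2

Take $x_0=0$, and let $\tau^{(1)}$ be the function (5) for $\theta=1$. By (13) and (14), it suffices to prove $J\le C\tau^{(1)}(h)/\Pi_h$.

**Case 1.** We use an energy argument in the spirit of Kipnis and Varadhan [13]. Let $P_t$ be the semigroup, and let $f$ be smooth with $\mathbf 1_{Q(h)}\le f\le\mathbf 1_{2Q(h)}$. Put

$$g=\int_0^1P_tf\,dt,\qquad I=\int fg\,\mu .$$

The Markov property gives $J\le CI/\Pi_h^2$. The function $g$ is nonnegative, and it is Lipschitz because the coefficients are. By stationarity,

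$$\mathbb E(g(X_t)-g(X_0))^2=2\int g\,(g-P_tg)\,\mu\le2\int_0^t\!\int g\,P_uf\,\mu\,du .$$

Started from $x$, the variable $(X_t-x)/\sqrt t$ converges in law to $\mathcal N(0,aa^\top(x))$ as $t\to0$, since the drift and jump parts are $o(\sqrt t)$ in probability. Divide the last inequality by $t$. Rademacher's theorem and Fatou's lemma give

$$\lambda\int|\nabla g|^2\mu\le2I .$$

The class $\mathcal H_d(\beta,\mathcal L)$ is equicontinuous, so $\mu\ge\mu_*/2$ on a ball $B$ of fixed radius centred at $0$. Also $\int g\mu=\int f\mu\le C\Pi_h$. Poincaré's inequality on $B$ yields $\|g\|^2_{H^1(B)}\le C(I+\Pi_h^2)$.

For $T$ large, $f$ is supported in $\frac12B$. Multiplying $g$ by a fixed cutoff, we obtain

$$I^2\le C\|f\|^2_{H^{-1}(\mathbb R^d)}(I+\Pi_h^2).$$

Let $W'$ be a $d$-dimensional Brownian motion. By (6) and Proposition 1 with $\theta=1$,

$$\|f\|_{H^{-1}}^2=\int f(x)\,\mathbb E\int_0^\infty e^{-t}f(x+\sqrt2\,W'_t)\,dt\,dx\le C\Pi_h\tau^{(1)}(h).$$

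Since $\Pi_h\le\tau^{(1)}(h)$, we conclude that $I\le C\Pi_h\tau^{(1)}(h)$, as required.

**Case 2.** Restrict the supremum defining $U$ to processes satisfying condition 2. This class has the same stability properties, so (6) still holds.

Repeat Section 5.1 with $\delta_k=k$ and

$$\psi(x,A)=\Psi(\tilde s),\qquad\tilde s^2=y^\top A_{(k)}^{-1}y+r^2,$$

where $A_{(k)}$ is the upper left $k\times k$ block. We have $\tilde s\asymp s$, and (9) is replaced by the identity

$$\mathrm{tr}(A\nabla_x^2\psi)=k(r/\tilde s)^{k+2}.$$

All the bounds in the variable $x$ hold uniformly over $A\in\mathcal A$. Itô's formula for the pair $(X_t,A_t)$ has additional terms, which are controlled by

$$|\partial_A\psi|+|\partial_A^2\psi|\le Cr^ks^{2-k},\qquad|\partial_A\nabla_x\psi|\le Cr^ks^{1-k}.$$

In Step 2, where $k=3$, these terms are at most $Cr^2(s\wedge1)^{-\alpha}$. In Step 3, they vanish outside $D$ and are at most $Cr^ks^{1-k}$ on $D$. In both steps they obey the bound already used for the drift term. Thus $U(h)\le C\tau^{(1)}(h)$ on this class, and the bound on $J$ follows as in Section 5.2. ∎

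## 6 Proofs of the lower bounds

We apply Proposition 1 here only to processes without drift or jumps. The constants therefore do not depend on $M$ or $\alpha$.

### 6.1 Proof of Proposition 3

We define recursively a strategy $\mathcal S_k$ for a continuous martingale $Z$ in $\mathbb R^k$, for $0\le k\le k_*$, together with constants $\kappa_k$. The strategy $\mathcal S_0$ is empty and $\kappa_0=1$. The strategy $\mathcal S_k$ has two kinds of phase.

- **Runs.** If $|Z|\le h_k$ and no run is in progress, start a run of duration $\kappa_{k-1}h_k^2$. The first $k-1$ coordinates follow $\mathcal S_{k-1}$ afresh from their current position. The last coordinate is an independent Brownian motion with variance $\lambda$ per unit time.
- **Radial phases.** At all other times $|Z|>h_k$, and we use the covariance $\lambda\big(I_k+(\theta^{-1}-1)ZZ^\top/|Z|^2\big)$.

The radial coefficient is smooth on $\{|z|\ge h_k\}$ and runs have a fixed positive length, so this defines a process. All its covariances have eigenvalues in $\{\lambda,\lambda/\theta\}$.

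Let $\Theta_k(t)$ be the time in $[0,t]$ during which the covariance is $\lambda I_k$ and $|Z^i|\le2h_i$ for all $i\le k$. Let $\tau_k=h_1^2\prod_{j\le k}G_j(h_{j+1}/h_j)$. We show that $\kappa_k$ can be chosen independently of $h$ so that

$$\mathbb E_z\Theta_k(\kappa_kh_{k+1}^2)\ge c\,\tau_k\tag{15}$$

for $z=0$, and for all $|z|\le h_{k+1}$ when $\delta_k<2$. For $k=0$ this holds because $\Theta_0(t)=t$.

Let $k\ge1$, and write $r=h_k$, $R=h_{k+1}$, $\delta=\delta_k$. During a run, the last coordinate stays in $[-2r,2r]$ with probability at least $c$, independently of the others. As $\delta_{k-1}<2$, the induction hypothesis applies from every possible starting point of a run. Each run therefore adds at least $c\tau_{k-1}$ to $\Theta_k$ in conditional expectation.

Let $n(t)$ be the number of runs begun by time $t$, and put

$$\Phi(z)=\int_1^{(|z|/r)\vee1}v^{1-\delta}dv .$$

In a radial phase, the generator acts on functions of $\varrho=|z|$ as $\frac\lambda{2\theta}\big(\partial_\varrho^2+\frac{\delta-1}\varrho\partial_\varrho\big)$, which annihilates $\Phi$. The increments of $\Phi(Z)$ over these phases thus sum to a stochastic integral with bounded integrand. Since $\Phi$ is $r^{-1}$-Lipschitz, its oscillation over a run has conditional mean at most $C$. Hence

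$$\mathbb E_z\Phi(Z_t)-\Phi(z)\le C\,\mathbb E_zn(t).\tag{16}$$

We have $\mathbb E|Z_t-z|^2\ge\lambda t$ and $\mathbb E|Z_t-z|^4\le Ct^2$. Take $t=2(L+1)^2R^2/\lambda$ with $L\geq1$. By the Paley–Zygmund inequality, $\mathbb P_z(|Z_t|\ge LR)\ge p_*$ for $|z|\le R$, where $p_*>0$ does not depend on $L$ or $h$.

If $\delta<2$, the left side of (16) is at least

$$\frac{(R/r)^{2-\delta}}{2-\delta}\big(p_*(L^{2-\delta}-1)-1\big),$$

which exceeds $G_k(R/r)$ for a large constant $L$. If $\delta=2$ and $z=0$, take $L=e$. The left side is then at least $p_*G_k(R/r)$.

In both cases $\mathbb E_zn(t)\ge cG_k(R/r)$. All these runs end by time $\kappa_kR^2$, where $\kappa_k=2(L+1)^2/\lambda+\kappa_{k-1}$. Summing their contributions proves (15).

Now let the first $k_*$ coordinates follow $\mathcal S_{k_*}$ from $0$. Let any remaining coordinates be independent Brownian motions with variance $\lambda$, and put $t_*=\kappa_{k_*}h_{k_*+1}^2$. With probability at least $c$, each remaining coordinate $Z^i$ stays in $[-2h_i,2h_i]$ up to $t_*$. So

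$$\Theta=\int_0^{t_*}\mathbf 1\{A_t=\lambda I,\ Z_t\in2Q(h)\}dt$$

satisfies $\mathbb E\Theta\ge c\tau(h)$. By (6) and Proposition 1, $\mathbb E\Theta^2\le C\tau(h)^2$.

Let $\zeta$ be the minimum of $t_*$ and the exit time from $\{|z|<R_0\}$. Then $\mathbb P(\zeta<t_*)\le C/R_0^2$. By Cauchy–Schwarz, stopping at $\zeta$ lowers $\mathbb E\Theta$ by at most $C\tau(h)/R_0$. A large $R_0\ge\kappa_{k_*}$ gives the result. ∎

### 6.2 Proof of Theorem 3

We add to a background diffusion two rare regimes that imitate $Z$. They carry the same probability flux, but one moves more slowly near $x_0$. The two hypotheses differ in how often the slow regime is chosen.

The imitation uses the Markovian projection of Krylov and Gyöngy [12]. Prescribing the density and then checking the adjoint equation follows [1, 2].

Take $x_0=0$, $\varepsilon=\varepsilon_T(\theta)$, $h_i=\varepsilon^{1/\beta_i}$ and $H=\tau(h)/\Pi_h\ge1$. By (14), $H\asymp T\varepsilon^2$.

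**Step 1: smoothed occupation densities.** Let $\varphi_0$ be a smooth probability density supported in $[-3,3]$ and positive on $[-2,2]$. Put $\varphi(x)=\Pi_h^{-1}\prod_i\varphi_0(x_i/h_i)$. With $Z$ and $\zeta$ from Proposition 3, define

$$u(x)=\mathbb E\int_0^\zeta\varphi(x-Z_t)dt,\qquad N(x)=\mathbb E\int_0^\zeta A_t\,\varphi(x-Z_t)dt,\qquad \varphi_1(x)=\mathbb E\varphi(x-Z_\zeta),$$

$$v(x)=\Big(1-\frac\lambda\Lambda\Big)\mathbb E\int_0^\zeta\mathbf 1\{A_t=\lambda I,\ Z_t\in2Q(h)\}\,\varphi(x-Z_t)dt .$$

These functions are smooth and supported in the ball $B$ of radius $R_0+3\sqrt d+1$ centred at $0$. Itô's formula gives

$$\tfrac12\sum_{i,j}\partial_i\partial_jN_{ij}=\varphi_1-\varphi .\tag{17}$$

Comparing the integrands, and using convexity of the cone, we get

$$\lambda uI\le N\le\Lambda(u-v)I,\qquad\lambda_{\min}(N)\ge\theta\lambda_{\max}(N).\tag{18}$$

Propositions 1 and 3, together with (6), give

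$$0\le v\le u\le CH,\quad v(0)\ge cH,\quad\|\partial_i^jv\|_\infty\le C_jHh_i^{-j},\quad\int u\le R_0,\quad\int v\le CH\Pi_h .\tag{19}$$

**Step 2: the coefficients.** Let $V_0$ be smooth and convex, zero on the unit ball, and equal to $|x|-2$ for $|x|\ge3$. Let $\mu_0$ be the probability density proportional to $e^{-V_0(s_0x)}$. Fix $s_0>0$ so small that $\mu_0$ is constant on $B$ and belongs to $\mathcal H_d(\beta,\mathcal L/2)$.

Put $\sigma^2=(\lambda+\Lambda)/2$ and $b=\frac{\sigma^2}2\nabla\log\mu_0$. This drift is smooth, bounded, zero on $B$ and independent of $T$. For a small constant $p_0$, set $p=p_0/H$ and

$$u_+=u+\mu_0,\qquad u_-=u-v+\mu_0,\qquad\bar N=N+\sigma^2\mu_0I,$$

$$m_0=\mu_0-\frac p2(u_++u_-),\qquad A^\pm=\frac{\bar N}{u_\pm},\qquad A^0=\frac{\sigma^2\mu_0I-p\bar N}{m_0}.$$

By (18), $A^\pm(x)\in\mathcal A$. By (19), $pu_\pm\le Cp_0\mu_0$. For small $p_0$ we therefore have $m_0\ge\mu_0/2$ and $|A^0-\sigma^2I|\le Cp_0$.

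It follows that $A^0(x)\in\mathcal A$ for small $p_0$. Indeed, if $\theta<1$, then $\sigma^2I$ is interior to $\mathcal A$. If $\theta=1$, then $N$ and $A^0$ are scalar matrices.

For $\eta\in[0,\frac12]$, let $(X,Y)$ be the following switching diffusion, with $Y\in\{0,+,-\}$. In state $y$, the process $X$ has generator $L_y=\frac12\mathrm{tr}(A^y\nabla^2)+b\cdot\nabla$. The only switching rates are

$$q_{0\to\pm}=\frac{p(1\pm\eta)(\varphi+u_\pm)}{2m_0},\qquad q_{\pm\to0}=1+\frac{\varphi_1}{u_\pm}.$$

For each $T$, all coefficients are smooth and bounded with bounded derivatives. The process is therefore well defined, and its semigroup $P_t$ preserves $C_b^2$. Denote its generator by $\mathcal G$.

**Step 3: the invariant law.** Since $bu=bv=0$ and $\frac{\sigma^2}2\Delta\mu_0=\mathrm{div}(b\mu_0)$, equation (17) gives

$$L_\pm^*u_\pm=\varphi_1-\varphi,\qquad L_0^*m_0=-p(\varphi_1-\varphi).$$

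Put $m_\pm=\frac p2(1\pm\eta)u_\pm$. The net switching flux into state $\pm$ is

$$q_{0\to\pm}m_0-q_{\pm\to0}m_\pm=\tfrac p2(1\pm\eta)(\varphi-\varphi_1)=-L_\pm^*m_\pm .$$

The net flux into state $0$ is then $p(\varphi_1-\varphi)=-L_0^*m_0$. Integration by parts gives $\sum_y\int(\mathcal Gf)_ym_y=0$ for all $f\in C_b^2$. Applied to $P_tf$, this shows that $(m_0,m_+,m_-)$ is invariant.

Let $\pi_\eta$ be its normalization, and start the process from $\pi_\eta$. The density of $X_0$ is

$$\mu_\eta=\frac{\mu_0+\frac12p\eta v}{\Delta_\eta},\qquad\Delta_\eta=1+\tfrac12p\eta\int v\ \ge1 .$$

**Step 4: uniform mixing.** A log-concave probability density satisfies a Poincaré inequality [7], so $\mathrm{Var}_{\mu_0}(f)\le C\int|\nabla f|^2\mu_0$.

Let $f=(f_0,f_+,f_-)\in C_b^2$. Integrate $\mathcal G(f^2)-2f\mathcal Gf$ against $\pi_\eta$ and use $q_{\pm\to0}\ge1$. This gives

$$-2\Delta_\eta\langle f,\mathcal Gf\rangle_{\pi_\eta}\ge\frac\lambda2\int|\nabla f_0|^2\mu_0+\sum_\pm\int(f_\pm-f_0)^2m_\pm .$$

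For small $p_0$ we have $m_0+m_++m_-\le2\mu_0$. Centring $f$ at $\int f_0\mu_0$ then gives

$$\Delta_\eta\mathrm{Var}_{\pi_\eta}(f)\le4\,\mathrm{Var}_{\mu_0}(f_0)+2\sum_\pm\int(f_\pm-f_0)^2m_\pm .$$

Hence $\mathrm{Var}_{\pi_\eta}(P_tf)\le e^{-ct}\mathrm{Var}_{\pi_\eta}(f)$, with $c$ independent of $T$ and $\eta$. This extends to $L^2(\pi_\eta)$ by density. By the Markov property of $(X,Y)$, the process $X$ satisfies A3 for $M\ge M_0$. Increasing $M_0$ if necessary, it also satisfies A1, and A2 holds with $\gamma=0$.

**Step 5: smoothness and separation.** Take $\eta=c_1\varepsilon$ with $c_1$ small. By (19),

$$\|\partial_i^j(p\eta v)\|_\infty\le Cc_1h_i^{\beta_i-j}\qquad(0\le j\le n_i+1).$$

An increment of length $t$ of the derivative of order $n_i$ is thus at most

$$Cc_1h_i^{\beta_i-n_i}\min(1,|t|/h_i)\le Cc_1|t|^{\beta_i-n_i}.$$

So $\mu_\eta\in\mathcal H_d(\beta,\mathcal L)$ for small $c_1$, and the laws of $X$ under the parameters $0$ and $\eta$ both lie in $\Sigma$. Since $\Pi_h\to0$, (19) also gives, for large $T$,

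$$\mu_\eta(0)-\mu_0(0)=\frac{p\eta}{2\Delta_\eta}\Big(v(0)-\mu_0(0)\int v\Big)\ge c\,\varepsilon .\tag{20}$$

**Step 6: the two laws are close.** Let $\mathbb P_0$ and $\mathbb P_\eta$ be the laws of $(X,Y)$ on $[0,T]$. Their initial densities have ratio $1+O(\eta)$ uniformly, which contributes $O(\eta^2)$ to the Kullback–Leibler divergence. Their dynamics differ only in the intensities of the transitions $0\to\pm$, which are multiplied by $1\pm\eta$. Girsanov's formula for point processes gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P_\eta)\le C\eta^2+T\sum_\pm\big(\pm\eta-\log(1\pm\eta)\big)\frac p2\int(\varphi+u_\pm)\le C\eta^2(1+Tp).$$

The right side is bounded, because $p=p_0/H$ and $H\asymp T\varepsilon^2$.

Every test between two laws has maximal error probability at least $\frac14e^{-\mathrm{KL}}$ [19, Theorem 2.2]. With (20), every estimator based on $(X,Y)$ has mean squared error at least $c\varepsilon^2$ under one of the two laws. ∎

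### 6.3 Proof of Corollary 1

The rate (2) equals $T^{-2/(2+\bar S)}$, where $\bar S=(1-\frac2d)\sum_k1/\beta_k$.

Suppose that $\theta>1/(d-1)$. Then $k_*<d$, $\sum_kw_k=2$ and $w_1>w_d$. Both $(w_k)$ and $(1/\beta_k)$ are nonincreasing. Chebyshev's sum inequality gives $S(\theta)\le\bar S$, with equality only for isotropic $\beta$. In that case $\ell_T=1$. So (2) is attained.

Now take $\beta$ isotropic. If $\theta<1/(d-1)$, then $S(\theta)=(d-1)(1-\theta)/\beta_1>\bar S$. If $\theta=1/(d-1)$, then $S(\theta)=\bar S$ and $\ell_T=\log T$. In both cases Theorem 3 rules out (2).

For the second statement, $\sum_{k\ge3}w_k\le1-\theta$. Therefore

$$S(\theta)-S(1)=\frac{1-\theta}{\beta_2}-\sum_{k\ge3}\frac{w_k}{\beta_k}\ge(1-\theta)\Big(\frac1{\beta_2}-\frac1{\beta_3}\Big)>0,$$

where $\beta_3=\infty$ if $d=2$. ∎

## References

1. Amorino, C. (2021). Rate of estimation for the stationary distribution of jump-processes over anisotropic Hölder classes. *Electron. J. Stat.* 15. arXiv:2011.11994.
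2. Amorino, C., Gloter, A. (2021). Invariant density adaptive estimation for ergodic jump diffusion processes over anisotropic classes. *J. Statist. Plann. Inference* 213. arXiv:2001.07422. See also C. Amorino's talk *Invariant adaptive density estimation for ergodic SDE with jumps over anisotropic classes*, École Polytechnique, 19 March 2020.
3. Amorino, C., Gloter, A. Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes. arXiv:2110.02774.
4. Amorino, C., Nualart, E. Optimal convergence rates for the invariant density estimation of jump-diffusion processes. arXiv:2101.08548.
5. Amorino, C., Nualart, E., Panloup, F., Sieber, J. Fast convergence rates for estimating the stationary density in SDEs driven by a fractional Brownian motion with semi-contractive drift. arXiv:2408.15904.
6. Blanke, D., Bosq, D. (2000). A family of minimax rates for density estimators in continuous time. *Stoch. Anal. Appl.* 18.
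7. Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.
8. Chen, S., Trudinger, N. S., Wang, X.-J. (2026). Sharp maximum estimates for linear uniformly elliptic equations with measurable coefficients. arXiv:2610.23596.
9. Cox, A. M. G., Robinson, B. A. Optimal control of martingales in a radially symmetric environment. arXiv:2108.04583.
10. Dalalyan, A., Reiß, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* 137.
11. Dexheimer, N., Strauch, C., Trottner, L. Mixing it up: a general framework for Markovian statistics. arXiv:2011.00308.
12. Gyöngy, I. (1986). Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields* 71.
13. Kipnis, C., Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.
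14. Krühner, P., Xu, S. A sharp upper bound for the expected occupation density of Itô processes with bounded irregular drift and diffusion coefficients. arXiv:2310.12655.
15. Krylov, N. V. (1980). *Controlled Diffusion Processes*. Springer.
16. Peres, Y., Popov, S., Sousi, P. Self-interacting random walks. arXiv:1203.3459.
17. Pucci, C. (1966). Operatori ellittici estremanti. *Ann. Mat. Pura Appl.* 72.
18. Strauch, C. (2018). Adaptive invariant density estimation for ergodic diffusions over anisotropic classes. *Ann. Statist.* 46.
19. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
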